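# LYAPUNOV'S THEOREM AND LOWER CLOSURE WITHOUT CONVEXITY FOR FINITELY MANY NONLINEAR MARGINALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lyapunov's convexity theorem, Fatou's lemma in several dimensions and lower closure without convexity concern finitely many integrals. We show that they remain exactly true when the integrals are replaced by the marginals under finitely many maps, provided that these maps have nonatomic conditional laws and satisfy an absolute continuity condition (called quasi-commutation). For an absolutely continuous measure on a domain in $\mathbb R^d$ this covers all real-analytic maps of rank less than $d$, and the rank condition is necessary. For $C^\infty$ maps of rank less than $d$ the results hold on an open dense set. They can fail on its complement, already for an arbitrarily small perturbation of two coordinate projections in $\mathbb R^3$. Existence theorems without convexity follow for coercive allocation problems with a continuum of constraints and for uncoupled transport equations with analytic velocities and a common control.

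**Key words.** lower closure, existence without convexity, Lyapunov's theorem, Fatou's lemma in several dimensions, marginals, conditional expectations, linear superpositions

## 1. Introduction

In [5] Balder derived two lower closure theorems from one compactness principle for relaxed controls. The second of these [5, Thm. 3.7] needs no convexity and contains Fatou's lemma in several dimensions. It controls only finitely many integrals, because the relaxed limit is turned into an ordinary function by Lyapunov's theorem. For arbitrary infinite families of integrals there is no such result on the usual measure spaces [17].

The infinite families met in applications are, however, often *marginals*: for finitely many maps $\pi_j$, one prescribes the integral of an integrand over every fiber of $\pi_j$. The terminal state of a transport equation is of this kind. So are an X-ray picture and the conditional payoff of an agent who observes $\pi_j$. We ask when lower closure without convexity survives such constraints.

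Lyapunov's theorem is known in this form for one map with nonatomic conditional laws [11], [14], for coordinate projections of a product space [21], [15], [24], [2], [8], and for finitely many linear projections [13]. In all these cases the motions along the different fibers commute. For nonlinear maps they need not, and we know of no general result. We shall prove the following for an absolutely continuous probability measure on a domain in $\mathbb R^d$.

1. Lyapunov's theorem, lower closure without convexity and Fatou's lemma hold for the marginals under *any* finite family of real-analytic maps of rank less than $d$ (Proposition 2.3 and §3). No transversality is required, and the integrands need only be measurable in the independent variable. For analytic maps the rank condition is also necessary (Remark 3.5).
2. For $C^\infty$ maps of rank less than $d$ the same is true if the measure is carried by a certain open dense set. Without this proviso it is false, even for two maps (Example 2.4).

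For instance, given a random vector with a density in $\mathbb R^d$ and finitely many analytic statistics with values in $\mathbb R^{d-1}$, some function of the vector is uniformly distributed and independent of each statistic.

All positive results follow from Theorem I, which says that the sums $\sum_j a_j f_j(\pi_j)$, with fixed measurable coefficients $a_j$, are not dense on any set of positive measure. Its hypothesis, quasi-commutation, is purely measure theoretic and is introduced in §2. The difficulty is that very large terms of such a sum may almost cancel. In Appendix A we show that, after a set of small measure has been discarded, every cancellation is either negligibly close to exact or bounded away from exact. The consequences for integral functionals are drawn in §3, and those for orientor fields and existence in §4.

We fix some conventions. Throughout, $(T,\mu)$ is a standard Borel probability space, measurable means Borel measurable, and relations between sets or functions on $T$ hold a.e. A *statistic* is a measurable map from $T$ into a standard Borel space. For a statistic $\pi_j$ we denote by $P_j(t,ds)$ the conditional law of $\mu$ on the fiber of $\pi_j$ through $t$. The same symbol denotes the conditional expectation operator. Thus $P_j\phi=P_j\phi'$ means that $\phi\mu$ and $\phi'\mu$ have the same image under $\pi_j$. We call $\pi_j$ *diffuse* if $P_j(t,\cdot)$ is nonatomic for a.e. $t$.

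## 2. Quasi-commutation

We say that statistics $\pi_1,\dots,\pi_m$ *quasi-commute* if there are an integer $N\ge1$ and statistics $\pi_I$, indexed by the nonempty sets $I\subset\{1,\dots,m\}$, such that

$$\pi_{\{j\}}=\pi_j,\quad\text{and }\pi_J\text{ is a measurable function of }\pi_I\text{ if }I\subset J,\tag{2.1}$$

$$(P_IP_J)^N(t,\cdot)\ll P_{I\cup J}(t,\cdot)\quad\text{for a.e. }t\text{ and all }I,J.\tag{2.2}$$

Here $P_I$ belongs to $\pi_I$. Condition (2.2) says that a point which is resampled alternately on the fibers of $\pi_I$ and $\pi_J$ acquires a density on the fiber of $\pi_{I\cup J}$. Our standing hypothesis is the local version of this property:

(2.3) *Up to a null set, $T$ is a countable union of sets of positive measure on each of which, for the normalized restriction of $\mu$, the statistics $\pi_1,\dots,\pi_m$ are diffuse and quasi-commute.*

This hypothesis is unaffected when statistics are repeated in the list.

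*Example 2.1.* A single diffuse statistic satisfies (2.3). If $\mu$ is nonatomic it may be constant, and then $P_1$ is the ordinary integral.

*Example 2.2.* Let $\mu$ have a density with respect to a finite product of nonatomic probability measures, and let each $\pi_j$ retain a proper subset of the coordinates. Let $\pi_I$ retain the coordinates common to the $\pi_j$, $j\in I$. Then (2.2) holds with $N=1$ by Fubini's theorem, and (2.3) follows.

For the main example, let $T\subset\mathbb R^d$ be open and let $\pi_j:T\to\mathbb R^{d_j}$ be $C^\infty$ maps. Near a point where all differentials $D\pi_j$ have constant rank, choose frames of the distributions $\ker D\pi_j$. Let $\Delta_I(t)$ be the span at $t$ of the frames with $j\in I$ and all their iterated Lie brackets. The point is called *regular* if, in addition, every $\Delta_I$ has constant dimension near it. Since ranks are lower semicontinuous, the regular points form an open dense set.

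**PROPOSITION 2.3.** *Suppose that $\mu$ is absolutely continuous and that $\pi_1,\dots,\pi_m$ are $C^\infty$ maps of rank less than $d$. If $\mu$-almost every point is regular, then (2.3) holds. This is always the case when the maps are real-analytic.*

*Proof.* An analytic map has locally maximal rank outside the zero set of a nontrivial analytic minor. Near such points the frames can be taken analytic, and the same reasoning applies to $\dim\Delta_I$. This proves the last assertion.

By the theorem of Frobenius, a regular point has a neighborhood $U$ with charts $(\pi_I,\sigma_I)$ such that $\ker D\pi_I=\Delta_I$. For small $U$, the constant rank theorem lets us identify $\pi_{\{j\}}$ with $\pi_j$, and (2.1) holds. Restrict $\mu$ to $U$, assuming $\mu(U)>0$, and let $p$ be its density. For a.e. $t$, the measure $P_I(t,\cdot)$ is equivalent to surface measure on the part of the fiber where $p>0$. In particular, the $\pi_j$ are diffuse.

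Fix $I,J$ and a starting point $t$, and put $L=I\cup J$. Move $t$ by adding $u_1$ to $\sigma_I$ with $\pi_I$ fixed, then $u_2$ to $\sigma_J$ with $\pi_J$ fixed, and so on alternately. The position after $n$ moves is a smooth function $\Gamma_n(u)$, with values in the fiber of $\pi_L$, on the open set of parameters for which the point stays in $U$. For a.e. $t$, the measure $(P_IP_J)^d(t,\cdot)$ is carried by $\{p>0\}$ and is the image under $\Gamma_{2d}$ of an absolutely continuous measure. So it suffices to show that $\Gamma_{2d}$ is a.e. a submersion into that fiber.

Let $W_n(u)$ be the range of $D\Gamma_n(u)$. A move is a translation in its chart. Hence $W_n$ contains the distribution used in move $n$, and $\dim W_{n+1}=\dim(W_n+\Delta_I+\Delta_J)$. We are therefore done if $W_n=\Delta_L$ at almost every $u$ at which $W_n\supset\Delta_I+\Delta_J$.

Suppose not. Then on a parameter set of positive measure, $W_n$ contains $\Delta_I+\Delta_J$ and has as a basis the same $r<\dim\Delta_L$ partial derivatives of $\Gamma_n$. By Fubini's theorem we can freeze the other parameters so as to obtain an $r$-dimensional submanifold $\Sigma$ to which $\Delta_I$ and $\Delta_J$ are tangent on a set $Z$ of positive measure in $\Sigma$. If two smooth fields are tangent to $\Sigma$ a.e. on $Z$, so is their bracket, because the tangential derivatives of their normal components vanish a.e. on $Z$. Thus $\Delta_L$ is tangent to $\Sigma$ a.e. on $Z$, which contradicts $r<\dim\Delta_L$.

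Countably many neighborhoods $U$ cover the regular points. QED

Since a null set may be deleted from $T$, it is enough for the maps to be analytic on an open set of full measure.

Here is the central result. Its proof occupies Appendix A.

**THEOREM I.** *Suppose that (2.3) holds. Let $a_1,\dots,a_m:T\to\mathbb R$ be measurable and let $\mu(E)>0$.*

(a) *The functions $\sum_{j=1}^m a_jf_j(\pi_j)$, with $f_j$ real-valued and measurable, are not dense for convergence in measure on $E$.*

(b) *There is a bounded measurable $\rho\ne0$, vanishing outside $E$, such that all $a_j\rho$ are bounded and*

$$P_j(a_j\rho)=0,\qquad j=1,\dots,m.\tag{2.4}$$

For linear maps and $a_j=1$, such a $\rho$ is obtained by putting alternating signs on the vertices of small parallelepipeds in $E$. For nonlinear maps these figures do not in general close up.

Part (a) may be compared with the theorem of Vitushkin and Henkin [26] on Hilbert's thirteenth problem. That theorem concerns uniform approximation on plane domains, with continuous $a_j$ and scalar $C^1$ maps $\pi_j$. In the present setting not even $C^\infty$ smoothness suffices.

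*Example 2.4.* Let $\mu$ be Lebesgue measure on $T=(0,1)^3$, and fix $r\ge1$ and $0<\delta<1/2$. List the boxes in $T$ with rational corners as $Q_1,Q_2,\dots$, each infinitely often. Choose $F_n\in C_c^\infty(\mathbb R^3;[0,1])$ equal to $1_{Q_n}$ on $T$ outside a set of measure at most $\delta2^{-n}$. Put $\varepsilon_0=1$ and $\varepsilon_n=\varepsilon_{n-1}/q_n$, where the integers $q_n\ge2^{n+1}/\delta$ are so large that $\varepsilon_n\|F_n\|_{C^{n+r}}\le\delta2^{-n}$. Then $F=\sum_n\varepsilon_nF_n$ is smooth and $\|F\|_{C^r}\le\delta$. Consider the submersions

$$\pi_1(t)=(t^1,t^3),\qquad \pi_2(t)=(t^2,t^3+F(t)).$$

Let $s_n(x)\in[0,\varepsilon_{n-1})$ be the remainder of $x$ modulo $\varepsilon_{n-1}$. Let $E$ consist of those $t$ for which, for all $n$,

$$F_n(t)=1_{Q_n}(t),\qquad s_n(t^3)<\varepsilon_{n-1}-2\varepsilon_n .$$

Then $\mu(E)\ge1-2\delta$. On $E$ the sum $\sum_{l<n}\varepsilon_lF_l$ is an integer multiple of $\varepsilon_{n-1}$, and $0\le\sum_{l\ge n}\varepsilon_lF_l\le2\varepsilon_n$. Hence on $E$

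$$\left|\frac{s_n(t^3+F(t))-s_n(t^3)}{\varepsilon_n}-1_{Q_n}(t)\right|\le\frac2{q_{n+1}}.$$

So the indicator of every rational box is a uniform limit on $E$ of sums $f_1(\pi_1)+f_2(\pi_2)$ with bounded terms. Consequently, an integrable $\rho$ which vanishes outside $E$ and has $P_1\rho=P_2\rho=0$ is zero.

For abstract statistics, the insufficiency of diffuseness goes back to Losert's extreme doubly stochastic measures [22].

## 3. Lower closure for integral functionals

Let $X$ and $V$ be metrizable Lusin spaces. For a transition probability $\delta$ from $T$ to $V$ we write $g(t,\delta)=\int g(t,v)\,\delta(t)(dv)$. The first result takes over the role that Lyapunov's theorem has in [5].

**THEOREM 3.1.** *Suppose that (2.3) holds. Let $\delta$ be a transition probability from $T$ to $V$, let $\Gamma\subset T\times V$ be a measurable set carrying $\mu\otimes\delta$, and let $g_1,\dots,g_m:\Gamma\to\mathbb R$ be measurable and $\mu\otimes\delta$-integrable. Then there is a measurable $v:T\to V$, with $(t,v(t))\in\Gamma$ a.e., such that all $g_j(\cdot,v)$ are integrable and*

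$$P_jg_j(\cdot,v)=P_jg_j(\cdot,\delta),\qquad j=1,\dots,m.\tag{3.1}$$

*Proof.* Put $g_{m+1}=\sum_{j\le m}|g_j|$, $\pi_{m+1}=\pi_1$ and $g=(g_1,\dots,g_{m+1})$. For a.e. $t$ the mean $g(t,\delta)$ lies in the convex hull of $\{g(t,v):(t,v)\in\Gamma\}$. Carathéodory's theorem and measurable selection [7, III.22] give measurable selections $v_0,\dots,v_{m+1}$ of $\Gamma$ and measurable convex weights $\lambda_l$ with

$$g(\cdot,\delta)=\sum_l\lambda_l\,g(\cdot,v_l).$$

Partition $T$ into countably many sets on each of which all $g(\cdot,v_l)$ are bounded. On one such set $T'$, consider the measurable convex weights $\lambda'$ with

$$P_j\Big(1_{T'}\sum_l(\lambda'_l-\lambda_l)\,g_j(\cdot,v_l)\Big)=0,\qquad j=1,\dots,m+1.$$

They form a nonempty convex weak\* compact set, which has an extreme point $\lambda'$. Suppose that two of its components $\lambda'_l,\lambda'_{l'}$ exceed some $\varepsilon>0$ on a set $E$ of positive measure. Apply Theorem I(b) with $a_j=g_j(\cdot,v_l)-g_j(\cdot,v_{l'})$, and scale $\rho$ so that $|\rho|\le\varepsilon$. Adding $\pm\rho$ to $\lambda'_l$ and $\mp\rho$ to $\lambda'_{l'}$ contradicts extremality.

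Hence $\lambda'$ selects one of the $v_l$ at almost every point, and this defines $v$ on $T'$. The identities for $j=m+1$ show that $g(\cdot,v)$ is integrable on $T$. Summation over the sets $T'$ now gives (3.1). QED

In the language of decision theory, suppose that agent $j$ observes $\pi_j$ and has payoff $g_j$. Then any randomized rule can be replaced by a nonrandomized one that leaves every agent's conditional expected payoff unchanged. For coordinate projections, results of this type are given in [2], [8].

**COROLLARY 3.2** (Lyapunov's theorem for several marginals). *Suppose that (2.3) holds. For every measurable $u:T\to[0,1]$ there is a set $A$ with $\{u=1\}\subset A\subset\{u>0\}$ and $P_j1_A=P_ju$ for all $j$. Moreover, there is a uniformly distributed $\zeta:T\to[0,1]$ which is independent of each $\pi_j$.*

*Proof.* Apply Theorem 3.1 with $V=\{0,1\}$, $\delta(t)(\{1\})=u(t)$, $g_j(t,v)=v$ and $\Gamma=\{(t,v):\delta(t)(\{v\})>0\}$. In particular, any set can be split into two parts with equal marginals. Repeated splitting of $T$ defines the binary digits of $\zeta$. QED

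For linear maps this is the theorem of Gutmann, Kemperman, Reeds and Shepp [13], which extends work of Lorentz [21] and Kellerer [15]. Independent partitions were constructed in [24], and sets determined by their marginals under abstract maps are studied in [16]. By Proposition 2.3, no finite number of analytic projections of rank less than $d$, along curved rays or straight ones, can distinguish a gray picture from all black-and-white ones.

We recall some notions from [5]. A *normal integrand* on $T\times V$ is a measurable function with values in $(-\infty,+\infty]$ which is lower semicontinuous in $v$. A sequence of measurable $v_k:T\to V$ is *tight* if $\sup_k\int h(\cdot,v_k)\,d\mu<\infty$ for some normal $h\ge0$ whose sublevel sets in $v$ are compact. Sequences that converge a.e., $L_1$-bounded sequences in $\mathbb R^r$, and finite tuples of tight sequences are tight [5, §2].

By [5, Thm. I], a tight sequence has a subsequence and a transition probability $\delta$, with $\delta(t)$ carried by the limit points of $\{v_k(t)\}$, such that

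$$\liminf_k\int g(\cdot,v_k)\,d\mu\ge\int g(\cdot,\delta)\,d\mu\tag{3.2}$$

for every normal $g$ for which $\{g^-(\cdot,v_k)\}$ is uniformly integrable.

**THEOREM 3.3.** *Suppose that (2.3) holds, that the measurable functions $x_k:T\to X$ converge a.e. to $x_0$, and that $\{v_k\}$ is tight. Let $g_1,\dots,g_m$ be normal integrands on $T\times(X\times V)$ such that for every $j$*

$$\{g_j^-(\cdot,x_k,v_k)\}\text{ is uniformly integrable},\qquad \sup_k\int g_j(\cdot,x_k,v_k)\,d\mu<\infty.\tag{3.3}$$

*Then there are a subsequence and a measurable $v_*$ such that $v_*(t)$ is a limit point of $\{v_k(t)\}$ a.e., all $g_j^+(\cdot,x_0,v_*)$ are integrable, and along the subsequence*

$$\liminf_k\int\psi(\pi_j)\,g_j(\cdot,x_k,v_k)\,d\mu\ge\int\psi(\pi_j)\,g_j(\cdot,x_0,v_*)\,d\mu\tag{3.4}$$

*for all $j$ and all bounded measurable $\psi\ge0$.*

*Proof.* We use the truncation device of [5, (3.40)]. Put

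$$\lambda_k=-\sum_jg_j^-(\cdot,x_k,v_k),\qquad \tilde g_j(t,x,v,\lambda)=\max(g_j(t,x,v),\lambda).$$

The sequence $(x_k,v_k,\lambda_k)$ is tight, and along it $\tilde g_j=g_j$. Take a subsequence and $\delta$ as in (3.2). Applying (3.2) to $g_j^+$ and $|\lambda|$ shows that $\tilde g_j$ is $\mu\otimes\delta$-integrable. Applying it to $\psi(\pi_j)\tilde g_j$, with $0\cdot\infty=0$, bounds the left side of (3.4) from below by $\int\psi(\pi_j)\tilde g_j(\cdot,\delta)\,d\mu$.

Let $\Gamma$ be the set on which $x=x_0(t)$, $v$ is a limit point of $\{v_k(t)\}$, and all $\tilde g_j$ are finite. By Theorem 3.1, $\delta$ can be replaced in all these integrals by one selection $(x_0,v_*,\lambda_*)$ of $\Gamma$. Since $\tilde g_j\ge g_j$, the result follows. QED

For constant statistics this is the nonatomic case of [5, Thm. 3.7] for bounded integrals, except that our subsequence may depend on the integrands. In general one function $v_*$ now satisfies infinitely many inequalities.

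**COROLLARY 3.4** (Fatou's lemma for several marginals). *Suppose that (2.3) holds and that $\{\phi_k\}\subset L_1(T;\mathbb R^m)$ is such that*

$$\{\phi_k^-\}\text{ is uniformly integrable},\tag{3.5}$$

$$P_j\phi_k^j\to\gamma_j\text{ weakly in }L_1,\qquad j=1,\dots,m.\tag{3.6}$$

*Then there is $\phi_*\in L_1(T;\mathbb R^m)$ such that $\phi_*(t)$ is a limit point of $\{\phi_k(t)\}$ a.e. and $P_j\phi_*^j\le\gamma_j$ for all $j$. If $\{\phi_k\}$ is uniformly integrable, equality can be achieved.*

*Proof.* By (3.5)–(3.6) the sequence is bounded in $L_1$, hence tight. Apply Theorem 3.3 to the integrands $v^j$, attached to $\pi_j$, and $|v|$, attached to $\pi_1$. For the last assertion add the integrands $-v^j$, attached to $\pi_j$. QED

Constant statistics give the nonatomic case of the Fatou lemmas in [25], [3], [5, Cor. 3.9].

*Remark 3.5.* Suppose that $T\subset\mathbb R^d$ is connected and open, $\mu$ is absolutely continuous, and an analytic $\pi_j$ has rank $d$ at some point. Then it has rank $d$ a.e., so it is injective on a set $E$ of positive measure. For this $E$, as for the set $E$ of Example 2.4, an integrable function vanishing outside $E$ is determined by its marginals.

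In both cases Corollary 3.2 fails for $u=\frac121_E$. Corollary 3.4, and with it Theorem 3.3, fails as well. To see this, take $A_k\subset E$ with $1_{A_k}\to\frac121_E$ weakly, and attach the two components $\pm1_{A_k}$ to each statistic.

## 4. Lower closure for orientor fields and existence

A multifunction $Q:T\times X\rightrightarrows\mathbb R^m$ has *property* (K) at $(t,x)$ if $x^k\to x$, $\xi^k\in Q(t,x^k)$ and $\xi^k\to\xi$ imply $\xi\in Q(t,x)$. In [5, Thm. 4.3], convexity of the values forces a weak limit of selections to be a selection. Without convexity, the weak limit still has the marginals of a selection.

**THEOREM 4.1.** *Suppose that (2.3) holds, that $x_k\to x_0$ a.e., and that $\xi_k\to\xi_0$ weakly in $L_1(T;\mathbb R^m)$. Suppose also that for a.e. $t$*

$$\xi_k(t)\in Q(t,x_k(t))\text{ for all }k\ge1,\qquad Q\text{ has property (K) at }(t,x_0(t)).\tag{4.1}$$

*Then there is $\xi_*\in L_1(T;\mathbb R^m)$ with $\xi_*(t)\in Q(t,x_0(t))$ a.e. and $P_j\xi_*^j=P_j\xi_0^j$ for all $j$.*

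*Proof.* The sequence is uniformly integrable by the Dunford–Pettis theorem. Corollary 3.4 provides $\xi_*$, and by (4.1) every limit point of $\{\xi_k(t)\}$ belongs to $Q(t,x_0(t))$. QED

No measurability of $Q$ is needed here.

**COROLLARY 4.2.** *Suppose that (2.3) holds and that the sets $Q(t)\subset\mathbb R^m$ are closed and integrably bounded. Then*

$$\{(P_1\xi^1,\dots,P_m\xi^m):\ \xi\text{ measurable},\ \xi(t)\in Q(t)\text{ a.e.}\}$$

*is convex and weakly compact in $L_1(T;\mathbb R^m)$.*

*Proof.* Theorem 3.1, applied to a mixture of two selections, gives convexity. The Dunford–Pettis theorem and Theorem 4.1 give weak sequential compactness, which suffices by the Eberlein–Šmulian theorem. QED

*Example 4.3.* Consider the equations

$$\partial_\tau y_j+\operatorname{div}_z(c_jy_j)=1_T\,g_j(\tau,z,v(\tau,z)),\qquad y_j(0,\cdot)=0,\qquad j=1,\dots,m.$$

Here $T\subset(0,1)\times\mathbb R^n$ is bounded and open, and the velocities $c_j$ are bounded and analytic on $\mathbb R^{1+n}$. The common control $v$ takes values in a compact metric space $V$, and its cost is $\int_Tg_0(\cdot,v)$. The functions $g_0,\dots,g_m$ are bounded, measurable, and continuous in $v$.

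Let $\pi_j(\tau,z)$ be the position at time $1$ of the characteristic of $c_j$ through $(\tau,z)$, and let $\pi_0$ be constant. These maps are analytic and have rank less than $n+1$. By Duhamel's formula, $y_j(1,\cdot)\,dz$ is the image under $\pi_j$ of $1_Tg_j(\cdot,v)\,d\tau\,dz$.

Apply Corollary 4.2 to $Q(t)=g(t,V)$ and use measurable selection. It follows that the attainable set of cost and terminal states is convex and weakly compact in $\mathbb R\times L_1(\mathbb R^n)^m$. Hence every weakly lower semicontinuous criterion attains its minimum under every feasible weakly closed terminal constraint. This is a counterpart of Neustadt's theorem [23] in which the whole terminal state may be prescribed.

Our last result extends the allocation problem of Aumann and Perles [4] to a continuum of constraints.

**THEOREM 4.4.** *Suppose that (2.3) holds. Let $h\ge0$ and $g_1,\dots,g_m$ be normal integrands on $T\times V$, where $h$ has compact sublevel sets in $v$. Suppose that for each $\varepsilon>0$ there is $\phi_\varepsilon\in L_1$ with $g_j^-\le\varepsilon h+\phi_\varepsilon$ for all $j$. Let $\gamma_j\in L_1$ be $\pi_j$-measurable. Then the problem*

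$$\text{minimize }\int h(\cdot,v)\,d\mu\quad\text{subject to}\quad P_jg_j(\cdot,v)\le\gamma_j,\quad j=1,\dots,m,$$

*has a solution, provided that it has an admissible $v$ of finite cost.*

*Proof.* A minimizing sequence is tight. The growth condition and the constraints imply (3.3). Apply Theorem 3.3 to $g_1,\dots,g_m$ and $h$, the latter attached to $\pi_1$. QED

## Appendix A

We prove Theorem I. Unless stated otherwise, $I,J,L$ are nonempty subsets of $\{1,\dots,m\}$. We put $M=2^m$ and write $\|\cdot\|$ for $L_2$ norms and the corresponding operator norms. The first lemma makes (2.2) uniform.

**LEMMA A.1.** *Suppose that $\pi_1,\dots,\pi_m$ are diffuse and quasi-commute, and let $\mu(E)>0$. Then $E$ has a subset $D$ of positive measure with the following property. When $\mu$ is replaced by its normalized restriction to $D$, the $\pi_j$ remain diffuse, and for all $I,J$ there is a measurable $k\ge0$ such that*

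$$(P_IP_J)^N(t,ds)\le k(t,s)P_{I\cup J}(t,ds),\tag{a.1}$$

$$\text{the operator with kernel }k1_{\{k>C\}}P_{I\cup J}\text{ tends to }0\text{ in norm as }C\to\infty.\tag{a.2}$$

*Proof.* Let $k$ be a jointly measurable density in (2.2), and let $R_C$ be the operator with kernel $k1_{\{k>C\}}P_{I\cup J}$. It is a positive contraction of $L_1$, and $R_C1\downarrow0$ a.e. By Egorov's theorem this convergence is uniform, for all $I,J$, on a set $D_0\subset E$ of positive measure. Interpolation between $L_1$ and $L_\infty$ gives $\|1_{D_0}R_C\|\to0$.

Fix $0<c<\mu(D_0)/M$, and let $I_0,I_1,\dots$ run through every index set infinitely often. Put

$$S_n=\{0<P_{I_n}1_{D_n}<c\},\qquad D_{n+1}=D_n\setminus S_n,\qquad D=\bigcap_nD_n .$$

We have $\mu(D_n\cap S_n)\le c\mu(S_n)$, and the sets $S_n$ belonging to the same index set are disjoint. Hence $\mu(D)\ge\mu(D_0)-Mc>0$. Passing to the limit gives $P_I1_D\ge c$ on $D$ for all $I$.

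The conditional laws $P_I'$ of the restricted measure therefore satisfy, for $t\in D$,

$$1_D(s)P_I(t,ds)\le P'_I(t,ds)\le c^{-1}1_D(s)P_I(t,ds).$$

All assertions follow, with $c^{-2N}k$ in place of $k$. QED

In Lemmas A.2–A.6 we assume (2.1) and (a.1)–(a.2). Let $\mathcal D_I(C)$ be the set of operators with a kernel $b(t,s)P_I(t,ds)$, where $|b|\le C$. These operators have norm at most $C$. The set is closed under adjoints, since $\mu(dt)P_I(t,ds)$ is symmetric.

**LEMMA A.2.** *Given $I_1,\dots,I_p$ with union $L$, and $\eta>0$, there is $C$ such that every product $K_1\cdots K_p$ with $K_l\in\mathcal D_{I_l}(1)$ lies within distance $\eta$ of $\mathcal D_L(C)$.*

*Proof.* By induction it is enough to treat $W=K_1K_2$. Choose a polynomial $q$ with

$$\sqrt x\,|1-q(x)x^{N-1}|\le\eta/2\quad\text{on }[0,1],$$

for instance by approximating $\max(x,\tau)^{1-N}$ for small $\tau>0$. Put $S=(WW^*)^{N-1}W$. Then $\|W-q(WW^*)S\|\le\eta/2$.

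The kernel of $S$ is dominated in absolute value by $(P_{I_1}P_{I_2})^N$. By (a.1)–(a.2) we can write $S=S'+S''$ with $S'\in\mathcal D_L(C')$, where $\|S''\|\to0$ as $C'\to\infty$, uniformly in $K_1,K_2$. Since $P_{I_l}P_L=P_L$, the operator $q(WW^*)S'$ belongs to $\mathcal D_L(C)$, with $C$ depending only on $q$ and $C'$. QED

In particular, there is a function $\omega$ with $\omega(\theta)\to0$ as $\theta\downarrow0$ such that

$$\|P_I1_S\|^2\le\omega(\theta)\mu(S)\quad\text{if }S\text{ is }\pi_J\text{-measurable and }P_{I\cup J}1_S\le\theta.\tag{a.3}$$

Indeed, $P_I1_S=P_IP_J1_S$ and $\|P_{I\cup J}1_S\|^2\le\theta\mu(S)$, so Lemma A.2 gives $\|P_I1_S\|\le(\eta+C\sqrt\theta)\mu(S)^{1/2}$.

Call a set $H$ *$\varepsilon$-closed* if $\{P_I1_H>\varepsilon\}\subset H$ for all $I$. Thus each fiber either lies in $H$ or meets it in conditional measure at most $\varepsilon$. The union of two $\varepsilon$-closed sets is $2\varepsilon$-closed.

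**LEMMA A.3.** *For $0<\varepsilon<1$ there are a constant $C(\varepsilon)$ and an inclusion preserving map $B\mapsto\operatorname{cl}_\varepsilon B$ such that $\operatorname{cl}_\varepsilon B$ is $\varepsilon$-closed, contains $B$, and has measure at most $C(\varepsilon)\mu(B)$.*

*Proof.* Put $w_0=1$, $\theta_1=\varepsilon$ and $w_r=4M^2w_{r-1}/\theta_r$. For $r\ge2$ the numbers $\theta_r\in(0,\theta_{r-1}]$ are chosen successively so that

$$4M^3\,\theta_{r-1}^{-2}\,w_{r-1}\,\omega(\theta_r)\le1.\tag{a.4}$$

Write $\theta_I$ for $\theta_{|I|}$, and define

$$H^0=B,\qquad H^{n+1}=B\cup\bigcup_I\{P_I1_{H^n}>\theta_I\},\qquad \operatorname{cl}_\varepsilon B=H=\bigcup_nH^n .$$

The sets $H^n$ increase with $n$ and with $B$. By monotone convergence, $H$ is $\varepsilon$-closed.

Let $\tau_I\le\infty$ be the first $n$ with $P_I1_{H^n}>\theta_I$. Put $H_\emptyset=B$ and

$$H_I=\{\tau_I<\infty,\ \tau_I<\tau_L\text{ for all }L\supsetneq I\},\qquad S_{JL}=H_J\cap\{\tau_J+1<\tau_L\}\quad(J\subsetneq L).$$

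These sets are $\pi_I$-measurable and $\pi_J$-measurable, respectively. By choosing a maximal $J$ with $\tau_J<n$ we find

$$H^n=B\cup\bigcup_J\big(H_J\cap\{\tau_J<n\}\big).\tag{a.5}$$

Moreover, $P_L1_{S_{JL}}\le\theta_L$. Indeed, on $\{\tau_L=n\}$ the set $S_{JL}$ is empty or lies in $H^{n-1}$, and on $\{\tau_L=\infty\}$ we have $P_L1_H\le\theta_L$.

Consider (a.5) on the $\pi_I$-measurable set $H_I\cap\{\tau_I=n\}$. The terms with $J\supset I$ do not meet this set. If $J$ is incomparable with $I$, written $J\parallel I$, then $\tau_{I\cup J}>n$ on this set, so there the term for $J$ lies in $S_{J,I\cup J}$. Consequently, on $H_I$,

$$\theta_I<\sum_{J\subsetneq I}P_I1_{H_J}+\sum_{J\parallel I}P_I1_{S_{J,I\cup J}},$$

where the first sum includes $J=\emptyset$. At each point one of these terms exceeds $\theta_I/M$. The inequalities of Markov and Chebyshev, with (a.3), give

$$\mu(H_I)\le\frac M{\theta_I}\sum_{J\subsetneq I}\mu(H_J)+\frac{M^2}{\theta_I^2}\sum_{J\parallel I}\omega(\theta_{I\cup J})\mu(H_J).$$

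Let $z$ be the maximum of $\mu(H_J)/w_{|J|}$ over all $J$, including $\emptyset$. The first term on the right is at most $w_{|I|}z/4$. Since $|I\cup J|>\max(|I|,|J|)$ for $J\parallel I$, the second is at most $z/4$ by (a.4). Thus $\mu(H_I)/w_{|I|}\le z/2$ for all nonempty $I$, which forces $z=\mu(B)$. By (a.5), $\mu(H)\le Mw_m\mu(B)$. QED

Now fix measurable $a_j$ with $|a_j|\le1$. Let $\mathcal X_I$ be the Hilbert space of tuples $f=(f_j)_{j\in I}$ in which $f_j\in L_2(\mu)$ is $\pi_j$-measurable. For $J\subset I$ we regard $\mathcal X_J$ as a subspace of $\mathcal X_I$. For $G\subset T$ define

$$A_I^G:\mathcal X_I\to L_2(\mu),\qquad A_I^Gf=1_G\sum_{j\in I}a_jf_j .$$

We say that an operator $A$ has the *gap* $(\eta,\gamma)$ if the spectrum of $|A|=(A^*A)^{1/2}$ does not meet this open interval.

**LEMMA A.4.** *Let $H$ be $\varepsilon$-closed.*

(a) *Let $f$ be a unit vector in the spectral subspace of $|A_I^{G\setminus H}|$ for $[s,s']$, where $s>0$. Then $\|A_I^Gf\|\le s'+\sqrt{m\varepsilon}$. Also, $\|Rf\|\le\eta/s$ for every orthogonal projection $R$ with $\|A_I^GR\|\le\eta$.*

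(b) *If $A_I^G$ has the gap $(\eta,\gamma)$ and $\sqrt{m\varepsilon}\le\gamma/4$, then $A_I^{G\setminus H}$ has the gap $(2\eta,\gamma/4)$.*

*Proof.* (a) The kernel of $A_I^{G\setminus H}$ contains every tuple whose $j$th component is supported in $\{P_j1_H>\varepsilon\}$ for each $j$. Since $f$ is orthogonal to the kernel, $f_j$ vanishes on that set. Hence

$$\|1_Hf_j\|^2=\int f_j^2\,P_j1_H\,d\mu\le\varepsilon\|f_j\|^2,$$

which gives the first bound. For $r=Rf$ we have

$$\|r\|^2=\langle f,r\rangle\le s^{-1}\|A_I^{G\setminus H}r\|\le s^{-1}\eta\|r\|.$$

(b) Otherwise there is an $f$ as in (a) with $s>2\eta$ and $s'=\gamma/4$. Let $R$ be the spectral projection of $|A_I^G|$ for $[0,\eta]$. Then $\|Rf\|<1/2$, while $\|f-Rf\|\le\|A_I^Gf\|/\gamma\le1/2$. This contradicts $\|f\|=1$. QED

The next lemma shows that a near-cancellation either comes from fewer terms or is detected by an operator with bounded kernel.

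**LEMMA A.5.** *For $0<\gamma\le1$ there is $C_1\ge1$, independent of $G$ and $\eta$, with the following property. Suppose that $\eta\le\gamma/2$ and that $A_J^G$ has the gap $(\eta,\gamma)$ for all $J\subsetneq I$. Let $R_J$ be the orthogonal projection of $\mathcal X_I$ onto the spectral subspace of $|A_J^G|$ in $\mathcal X_J$ for $[0,\eta]$. Then there is an $I\times I$ matrix $K$ with entries in $\mathcal D_I(C_1)$ such that*

$$\|f\|\le\|Kf\|+C_1\Big(\|A_I^Gf\|+\sum_{J\subsetneq I}\|R_Jf\|\Big),\qquad f\in\mathcal X_I.\tag{a.6}$$

*Proof.* Let $Q_J$ be the projection onto $\mathcal X_J$, with $Q_\emptyset=R_\emptyset=0$ and $Q_j=Q_{\{j\}}$. Put $\Omega=|A_I^G|^2$. Take a continuous $\varphi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,\gamma^2/4]$ and to $0$ on $[\gamma^2,\infty)$. Then $R_J=\varphi(Q_J\Omega Q_J)Q_J$ for $J\subsetneq I$. For every $J\subset I$, including $\emptyset$, put

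$$D_J=Q_J\Omega Q_J+\sum_{L\subsetneq I}R_{L\cap J}.$$

If $J\ne I$, then $D_J\ge Q_J\Omega Q_J+R_J\ge\gamma^2Q_J$, so that $\varphi(D_J)Q_J=0$. Therefore

$$\varphi(D_I)=\sum_{J\subset I}(-1)^{|I\setminus J|}\varphi(D_J)Q_J.\tag{a.7}$$

On the right, approximate first the outer $\varphi$ by a polynomial, and then the $\varphi$ inside the operators $R_{L\cap J}$ by another. This can be done with a total error of norm at most $1/4$, using polynomials that depend only on $\gamma$ and $m$.

The term for $J=I$ becomes a linear combination of words $Q_{j_0}\Omega Q_{j_1}\cdots\Omega Q_{j_p}$, $p\ge0$. Apart from its sign, the term for any other $J$ arises from it by substituting $0$ for the $Q_j$ with $j\notin J$. By inclusion and exclusion, only words containing every index of $I$ survive in the alternating sum.

The only nonzero entry of such a word is

$$P_{j_0}\,(1_Ga_{j_0}a_{j_1}P_{j_1})\cdots(1_Ga_{j_{p-1}}a_{j_p}P_{j_p}).$$

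By Lemma A.2 we thus have $\|\varphi(D_I)-K'\|\le1/2$ for a matrix $K'$ with entries in some $\mathcal D_I(C)$, where $C$ does not depend on $G$ or $\eta$. Finally, $(1-\varphi(x))^2\le4x/\gamma^2$ gives

$$\|f\|\le\|K'f\|+\tfrac12\|f\|+\tfrac2\gamma\langle D_If,f\rangle^{1/2}.$$

This implies (a.6) with $K=2K'$. QED

We now produce the gaps. One cannot simply discard the fibers on which a gap is too narrow, since doing so changes the fibers of the other statistics. We therefore first choose the set so that few fibers are sensitive to a further small change.

**LEMMA A.6.** *For every $\delta>0$ there is $\gamma\in(0,1]$ with the following property. For every $\eta>0$ there is a set $G$ with $\mu(T\setminus G)<\delta$ for which all $A_I^G$ have the gap $(\eta,\gamma)$.*

*Proof.* We list the index sets by increasing size and prove the statement for each initial segment of the list. For the empty segment there is nothing to prove. Suppose that it holds for the sets preceding $I$, and apply it with $\delta/3$. This gives $\gamma$ and sets $G_n$, $n\ge2/\gamma$, with the gaps $(1/n,\gamma)$. Let $C_1$ and $K_n$ be given by Lemma A.5.

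*Step 1: a potential.* All operators below commute with multiplication by bounded $\pi_I$-measurable functions. Hence they decompose over the fibers of $\pi_I$, and inequalities and the functional calculus pass to almost every fiber [10, Part II, Ch. 2]. Let $\operatorname{tr}$ denote the trace on the fiber, regarded as a $\pi_I$-measurable function on $T$. For $H\subset T$ and $s>0$ put

$$\Psi_n(H,s)=\operatorname{tr}\Big[K_n\,s^2\big(s^2+|A_I^{G_n\setminus H}|^2\big)^{-1}K_n^*\Big].$$

The kernel bound for $K_n$ gives $0\le\Psi_n\le C_2$, where $C_2=m^2C_1^2$. The potential is nondecreasing in $s$. It is also nondecreasing in $H$, because $|A_I^{G_n\setminus H}|^2$ decreases as $H$ grows. On a $\pi_I$-measurable set $Y$ it depends on $H$ only through $H\cap Y$.

Choose positive constants $\varepsilon$, $\Lambda$, $c$ and $\beta<1$, in this order, such that

$$\sqrt{2m\varepsilon}\le\min\Big(\frac\gamma4,\frac1{8C_1}\Big),\qquad \frac{C(\varepsilon)(C_2+1)}\Lambda<\frac\delta3,$$

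$$c=\min\Big(\varepsilon,\frac1{32\Lambda}\Big),\qquad 64\,\beta\, C(c)<\frac\delta3 .$$

Define

$$\Theta_n(s)=\sup_B\Big[\int\Psi_n(\operatorname{cl}_\varepsilon B,s)\,d\mu-\Lambda\mu(B)\Big],\qquad \Theta(s)=\limsup_n\Theta_n(s).$$

These functions are nondecreasing and take values in $[0,C_2]$. Fix $s_0\in(0,1/(8C_1)]$ with $\Theta(s_0)<\Theta(0+)+\beta/2$. We shall prove the statement with $\min(s_0,\gamma/4)$ in place of $\gamma$. So far nothing depends on $\eta$.

*Step 2: the first removal.* Given $\eta$, take $s>0$ with $2s<\min(\eta,s_0)$. By the choice of $s_0$ there are arbitrarily large $n$ with $\Theta_n(s_0)<\Theta_n(s)+\beta$. Fix one with $2/n\le\eta$ and $ns\ge4MC_1$.

Choose $B$ which comes within $\beta$ of the supremum $\Theta_n(s)$, and put $H_0=\operatorname{cl}_\varepsilon B$. Then $\Lambda\mu(B)\le C_2+1$, so $\mu(H_0)<\delta/3$. For $S\subset T$ put

$$\Phi(S)=\Psi_n(H_0\cup S,s_0)-\Psi_n(H_0,s)\ge0 .$$

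Since $H_0\cup S\subset\operatorname{cl}_\varepsilon(B\cup S)$, we have

$$\int\Psi_n(H_0\cup S,s_0)\,d\mu\le\Theta_n(s_0)+\Lambda\mu(B)+\Lambda\mu(S).$$

By the choice of $n$ and $B$ it follows that

$$\int\Phi(S)\,d\mu\le2\beta+\Lambda\mu(S).\tag{a.8}$$

*Step 3: the second removal.* Call a $\pi_I$-measurable set $Y$ *fragile* if there is $S\subset Y$ with $P_I1_S\le c$ and $\Phi(S)\ge1/16$ on $Y$. For such $Y$, (a.8) gives $\mu(Y)/16\le2\beta+\mu(Y)/32$, that is, $\mu(Y)\le64\beta$.

Because $\Phi$ is computed fiber by fiber, $\pi_I$-measurable subsets and countable unions of fragile sets are fragile. So there is a largest fragile set $Y_0$, up to null sets. Put

$$H_1=\operatorname{cl}_cY_0,\qquad H=H_0\cup H_1,\qquad G=G_n\setminus H .$$

Then $\mu(T\setminus G)<\delta$, and $H$ is $2\varepsilon$-closed. By Lemma A.4(b), the operators $A_J^G$ with $J$ preceding $I$ have the gap $(\eta,\gamma/4)$.

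Let $Z=\{P_I1_{H_1}\le c\}$. This set is disjoint from $Y_0$, since $P_I1_{H_1}=1$ on $Y_0$. The set $Y=Z\cap\{\Phi(H_1)\ge1/16\}$ is fragile, as $S=H_1\cap Y$ shows. It is therefore null. By monotonicity in $H$ we obtain

$$\Psi_n(H,s_0)-\Psi_n(H,s)\le\Phi(H_1)<\tfrac1{16}\quad\text{on }Z.\tag{a.9}$$

*Step 4: the new gap.* Let $\Pi$ be the spectral projection of $|A_I^G|$ for $[2s,s_0]$. For a unit vector $f$ in its range, Lemma A.4(a) gives

$$\|A_I^{G_n}f\|\le s_0+\sqrt{2m\varepsilon}\le\frac1{4C_1},\qquad\sum_{J\subsetneq I}\|R_Jf\|\le\frac M{ns}\le\frac1{4C_1},$$

where the $R_J$ belong to $G_n$. Hence $\|K_nf\|\ge1/2$ by (a.6), that is, $\Pi K_n^*K_n\Pi\ge\Pi/4$. So $\operatorname{tr}[K_n\Pi K_n^*]\ge1/4$ on almost every fiber on which $\Pi\neq0$.

The function

$$x\mapsto\frac{s_0^2}{s_0^2+x^2}-\frac{s^2}{s^2+x^2}$$

is nonnegative, and it is at least $1/4$ on $[2s,s_0]$. On those fibers we thus have $\Psi_n(H,s_0)-\Psi_n(H,s)\ge1/16$. By (a.9), $\Pi$ vanishes over $Z$.

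The complement of $Z$ lies in $H_1$, so there $A_I^G$ vanishes, and with it $\Pi$. Therefore $\Pi=0$, and $A_I^G$ has the gap $(\eta,s_0)$. QED

*Proof of Theorem I.* (a) Suppose that the sums are dense. We may assume that $E$ lies in one of the sets in (2.3), and we take that set as $T$. Let $\mathcal A$ be a countable algebra of measurable sets that separates points.

By truncation, every indicator from $\mathcal A$ is a limit in measure on $E$ of sums with bounded $f_j$. Pass to a.e. convergent subsequences and apply Egorov's theorem with summable exceptional measures. After shrinking $E$, all these limits are uniform and the $a_j$ are bounded. After rescaling, $|a_j|\le1$.

Now replace $T$ by the set $D$ of Lemma A.1, and write $A^G$ for $A^G_{\{1,\dots,m\}}$. Every $\mathcal A$-simple function then lies in the $L_2$-closure of the range of $A^T$.

Let $\gamma$ be given by Lemma A.6 for $\delta=1/2$. For a finite partition $\{T_\alpha\}\subset\mathcal A$, let $T(t)$ be the cell containing $t$. Then

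$$\sum_\alpha\|P_j1_{T_\alpha}\|^2=\int P_j(t,T(t))\,\mu(dt).$$

Since $\pi_j$ is diffuse, this tends to $0$ along a refining sequence of partitions that separates points. Fix a partition with

$$\sum_j\sum_\alpha\|P_j1_{T_\alpha}\|^2<\gamma^2/64.\tag{a.10}$$

For each of the finitely many functions $F=\sum_\alpha\pm1_{T_\alpha}$, choose $f_F$ with $\|A^Tf_F-F\|\le1/8$. Choose $\eta\in(0,\gamma)$ with $\eta\|f_F\|\le1/8$ for all of them. Then take $G$ from Lemma A.6.

Let $g_F$ be the spectral component of $f_F$ for $|A^G|$ and $[\gamma,\infty)$. The gap gives $\|g_F\|\le2/\gamma$ and $\|A^Gg_F-1_GF\|\le1/4$. Hence

$$\langle A^Gg_F,F\rangle\ge\mu(G)-\tfrac14\ge\tfrac14,$$

so that $\|(A^G)^*F\|\ge\gamma/8$ for every $F$. But the average of $\|(A^G)^*F\|^2$ over all choices of signs is

$$\sum_j\sum_\alpha\|P_j(a_j1_G1_{T_\alpha})\|^2,$$

which is less than $\gamma^2/64$ by (a.10). This contradiction proves (a).

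(b) Shrink $E$ so that the $a_j$ are bounded on it. By (a), the sums with bounded $f_j$ are not dense in $L_1(E)$. The Hahn–Banach theorem gives a nonzero $\rho\in L_\infty(E)$ that annihilates them, and this is (2.4). QED

**Acknowledgments.** Several devices used above come from earlier work. The passage from (2.4) to Lyapunov's theorem by extreme points is that of Lindenstrauss [20] and Kingman and Robertson [18], and the passage from there to lower closure is Balder's [5]. The rank increment in Proposition 2.3 adapts Krener's proof of Chow's theorem [19]. Taking powers of $WW^*$, as in Lemma A.2, is familiar from the theory of Radon transforms [9], where the closedness of sums of ridge functions has also been studied [6]. The thresholds in Lemma A.3 resemble the fat faces of Evra and Kaufman [12]. Formula (a.7) is modeled on the cluster expansions of $N$-body spectral theory [1], and the potential in Lemma A.6 is used in the manner of an energy increment argument.

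## REFERENCES

[1] W. O. AMREIN, A. BOUTET DE MONVEL AND V. GEORGESCU, *$C_0$-Groups, Commutator Methods and Spectral Theory of N-Body Hamiltonians*, Birkhäuser, Basel, 1996.

[2] V. I. ARKIN AND V. L. LEVIN, *Convexity of values of vector integrals, theorems on measurable choice and variational problems*, Russian Math. Surveys, 27, no. 3 (1972), pp. 21–85.

[3] Z. ARTSTEIN, *A note on Fatou's lemma in several dimensions*, J. Math. Econom., 6 (1979), pp. 277–282.

[4] R. J. AUMANN AND M. PERLES, *A variational problem arising in economics*, J. Math. Anal. Appl., 11 (1965), pp. 488–503.

[5] E. J. BALDER, *A general approach to lower semicontinuity and lower closure in optimal control theory*, SIAM J. Control Optim., 22 (1984), pp. 570–598.

[6] J. BOMAN, *On the closure of spaces of sums of ridge functions and the range of the X-ray transform*, Ann. Inst. Fourier, 34 (1984), pp. 207–239.

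[7] C. CASTAING AND M. VALADIER, *Convex Analysis and Measurable Multifunctions*, Lecture Notes in Mathematics 580, Springer-Verlag, Berlin, 1977.

[8] Y.-C. CHEN, W. HE, J. LI AND Y. SUN, *Equivalence of stochastic and deterministic mechanisms*, Econometrica, 87 (2019), pp. 1367–1390.

[9] M. CHRIST, A. NAGEL, E. M. STEIN AND S. WAINGER, *Singular and maximal Radon transforms: analysis and geometry*, Ann. of Math., 150 (1999), pp. 489–577.

[10] J. DIXMIER, *Von Neumann Algebras*, North-Holland, Amsterdam, 1981.

[11] E. B. DYNKIN AND I. V. EVSTIGNEEV, *Regular conditional expectations of correspondences*, Theory Probab. Appl., 21 (1976), pp. 325–338.

[12] S. EVRA AND T. KAUFMAN, *Bounded degree cosystolic expanders of every dimension*, in Proc. 48th ACM Symposium on Theory of Computing, 2016, pp. 36–48.

[13] S. GUTMANN, J. H. B. KEMPERMAN, J. A. REEDS AND L. A. SHEPP, *Existence of probability measures with given marginals*, Ann. Probab., 19 (1991), pp. 1781–1797.

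[14] W. HE AND Y. SUN, *Conditional expectation of correspondences and economic applications*, Econom. Theory, 66 (2018), pp. 265–299.

[15] H. G. KELLERER, *Funktionen auf Produkträumen mit vorgegebenen Marginal-Funktionen*, Math. Ann., 144 (1961), pp. 323–344.

[16] J. H. B. KEMPERMAN, *Sets of uniqueness and systems of inequalities having a unique solution*, Pacific J. Math., 148 (1991), pp. 275–301.

[17] M. A. KHAN AND N. SAGARA, *Weak sequential convergence in $L^1(\mu,X)$ and an exact version of Fatou's lemma*, J. Math. Anal. Appl., 412 (2014), pp. 554–563.

[18] J. F. C. KINGMAN AND A. P. ROBERTSON, *On a theorem of Lyapunov*, J. London Math. Soc., 43 (1968), pp. 347–351.

[19] A. J. KRENER, *A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems*, SIAM J. Control, 12 (1974), pp. 43–52.

[20] J. LINDENSTRAUSS, *A short proof of Liapounoff's convexity theorem*, J. Math. Mech., 15 (1966), pp. 971–972.

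[21] G. G. LORENTZ, *A problem of plane measure*, Amer. J. Math., 71 (1949), pp. 417–426.

[22] V. LOSERT, *Counterexamples to some conjectures about doubly stochastic measures*, Pacific J. Math., 99 (1982), pp. 387–397.

[23] L. W. NEUSTADT, *The existence of optimal controls in the absence of convexity conditions*, J. Math. Anal. Appl., 7 (1963), pp. 110–117.

[24] I. V. ROMANOVSKII AND V. N. SUDAKOV, *On the existence of independent partitions*, Trudy Mat. Inst. Steklov., 79 (1965), pp. 5–10.

[25] D. SCHMEIDLER, *Fatou's lemma in several dimensions*, Proc. Amer. Math. Soc., 24 (1970), pp. 300–306.

[26] A. G. VITUSHKIN AND G. M. HENKIN, *Linear superpositions of functions*, Russian Math. Surveys, 22, no. 1 (1967), pp. 77–125.
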